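\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{frontmatter}

\title{Two-step Estimation of Time-varying Coefficients from Noisy States: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lian (2009) gave expansions for the conditional bias and variance of a two-step local quadratic estimator in a differential equation whose time-varying coefficients multiply noisy states. We show that the theorem is false as stated: the variance is at least of order $1/(nh^3)$, rather than of order $1/n+1/(n^2h^3)$, and the assumptions allow the estimator to have no mean. Under the same assumptions we prove the bias expansion and the corrected variance expansion, with explicit constants, after truncating the estimator on an event of vanishing probability. For Gaussian errors, among others, no truncation is needed. The proof uses one matrix perturbation bound and moments of linear forms, and needs no theory of quadratic regression functionals.
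\end{abstract}

\begin{keyword}
errors in variables\sep least squares perturbation\sep local polynomial regression\sep ordinary differential equation.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many processes in the natural sciences are modelled by an ordinary differential equation (ODE)
\[
\frac{d\bX(t)}{dt}=F(\bX(t),\bb(t)),\qquad 0\le t\le1,
\]
in which the form of $F$ is given and the parameters $\bb$ are not. The statistical task is to recover $\bb$ from noisy measurements of the state $\bX=(X_1,\ldots,X_p)^T$ at $n$ time points.

One may fit numerical solutions of the equation to the data \citep{biegler86}, or fit splines that are penalized for violating it \citep{ramsay07}. A cheaper method, used by \citet{varah82}, first smooths the data and then matches the two sides of the equation. For constant parameters this two-step method has been studied by \citet{brunel08}, \citet{liang08} and \citet{gk12}. \citet{chenwu08a,chenwu08b} developed it for time-varying coefficients, with theory for models in which those coefficients multiply quantities known without error.

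\citet{lian09} took up the harder model
\begin{equation}\label{eqn:ode}
\frac{dX_1(t)}{dt}=\bb(t)^T\bX(t),
\end{equation}
where every component of $\bX$ is noisy. Theorem 1 of that paper concerns the two-step local quadratic estimator with bandwidth $h$. It asserts that, given the time points $\bt=(t_1,\ldots,t_n)$,
\begin{align}
E(\hat\beta_d(t_0)-\beta_d(t_0)\mid\bt)&=(C_1+o_P(1))h^2+(C_2+o_P(1))\frac1{nh^2},\label{eqn:oldbias}\\
\Var(\hat\beta_d(t_0)\mid\bt)&=(C_3+o_P(1))\frac1{n^2h^3}+(C_4+o_P(1))\frac1n\label{eqn:oldvar}
\end{align}
for some constants $C_1,\ldots,C_4$. The argument rests on six expansions of traces and quadratic forms in the manner of \citet{huangfan99}, one of which is worked out. A journal version appeared as \citet{honglian12}. We have not had access to its full text, which may state the result differently, and our comments concern only the arXiv version.

These assertions cannot be proved as they stand. Formula (\ref{eqn:oldvar}) fails whenever the error variance is positive, and the expectation in (\ref{eqn:oldbias}) need not exist. We establish both facts and prove the corrected theorem. After a truncation that is active with probability tending to zero, (\ref{eqn:oldbias}) holds with an explicit $C_1$ and with $C_2=0$, and the variance is asymptotic to an explicit multiple of $1/(nh^3)$. No condition on smoothness, moments or bandwidth is added.

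The simplification comes from subtracting the true local polynomial before expanding anything. The estimation error is then a pseudoinverse applied to a small residual. Its linear part gives $C_1$ and the variance, and its bilinear part has negligible mean by symmetry. The tools are classical: equivalent kernels \citep{fangijbels96}, the derivative of the pseudoinverse \citep{golub73}, and linearization of functionals of kernel estimators \citep{newey94}. That small denominators can destroy the moments of local polynomial estimators is known from \citet{seifert96}, and truncation by the least eigenvalue is used by \citet{audibert07}.

\section{Asymptotic bias and variance}

The data come from $m$ experiments, each satisfying (\ref{eqn:ode}) with the same $\bb$. With $\bX_l=(X_{1l},\ldots,X_{pl})^T$ the state in experiment $l$, they are
\[
Y_{dli}=X_{dl}(t_i)+\epsilon_{dli},\qquad 1\le d\le p,\quad 1\le l\le m,\quad 1\le i\le n.
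\]
Let $K$ be a kernel and $\phi(u)=(1,u,u^2)^T$, and let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. The first step minimizes
\[
\sum_{j=1}^n\Big\{Y_{dlj}-a^T\phi\Big(\frac{t_j-t}h\Big)\Big\}^2K\Big(\frac{t_j-t}h\Big)
\]
over $a\in\mathbb R^3$ and sets $\hat X_{dl}(t)=e_0^Ta$ and $\hat X'_{dl}(t)=e_1^Ta/h$.

For the second step, fix $t_0\in(0,1)$ and put
\[
u_i=\frac{t_i-t_0}h,\qquad N=\sum_{i=1}^nK(u_i),\qquad w_i=\frac{K(u_i)}N.
\]
Let $Z$ be the $mn\times3p$ matrix with rows $w_i^{1/2}\{\hat\bX_l(t_i)\otimes\phi(u_i)\}^T$, and let $\hat Y$ be the vector with entries $w_i^{1/2}\hat X'_{1l}(t_i)$. Rows with $w_i=0$ are zero. The estimator is
\[
\hat\bb=\hat\bb(t_0)=J(Z^TZ)^{-1}Z^T\hat Y,\qquad J=I_p\otimes e_0^T,
\]
with an arbitrary value when $Z^TZ$ is singular. This is the estimator of \citet{lian09}, since our rescalings cancel. Writing $\lambda(Z)$ for the least singular value of $Z$, we also define
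\[
\tilde\bb=\hat\bb\,\one\{\lambda(Z)\ge h\}.
\]

We let $n\to\infty$ with $p$, $m$ and the trajectories fixed, and assume the following.
\begin{enumerate}
\item[(i)] $K$ is a continuous even probability density vanishing outside $[-1,1]$.
\item[(ii)] All $X_{dl}$ and $\beta_d$ are of class $C^3$.
\item[(iii)] The errors are i.i.d.\ and independent of $\bt$, with mean $0$, variance $\sigma^2$ and a finite fourth moment.
\item[(iv)] The $t_i$ are i.i.d.\ with a continuous positive density $f$ on $[0,1]$.
\item[(v)] $h\to0$ and $nh^3\to\infty$.
\item[(vi)] With $\bx_l=\bX_l(t_0)$, the matrix $G=\sum_l\bx_l\bx_l^T$ is invertible.
\end{enumerate}
Conditions (i)--(v) are those of \citet{lian09}, except that $f$ need not be differentiable. Condition (vi) is implicit there, as the proof inverts $G$.

Put $\mu_j=\int u^jK(u)\,du$, $S=\int\phi\phi^TK$ and
\[
K_a(u)=e_a^TS^{-1}\phi(u)K(u)\quad(a=0,1),\qquad \gamma=K_0*K_1,\qquad \kappa=\frac{\mu_4}{6\mu_2}.
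\]
Since $K$ is even, $K_0$ is even, while $K_1(u)=uK(u)/\mu_2$ and $\gamma$ are odd. Also $\int K_0=\int uK_1(u)\,du=1$, so $\int u\gamma(u)\,du=1$ and $\int\gamma^2>0$.

We first dispose of the randomness of $\bt$. For an interval $I\subset[-2,2]$, the number of $u_i$ in $I$ is binomial with mean $nh\{f(t_0)|I|+o(1)\}$. Divided by $nh$, it therefore tends to $f(t_0)|I|$ in probability. Every subsequence has a further subsequence along which this convergence holds almost surely for all $I$ with rational endpoints. Along it, by weak convergence and uniform continuity,
\begin{equation}\label{eqn:design}
N\sim nhf(t_0),\qquad \frac1N\sum_{|u_j|\le2}g(u,u_j)\to\int_{-2}^2g(u,s)\,ds\quad\text{uniformly in }u,
\end{equation}
for every continuous $g$ on $[-2,2]^2$. By the subsequence criterion for convergence in probability, it suffices to treat \emph{deterministic designs satisfying} (\ref{eqn:design}), with $o(1)$ in place of $o_P(1)$. We do so in the lemmas and in all proofs. We write $|\cdot|$ for the Euclidean or operator norm, and $\|W\|_q=(E|W|^q)^{1/q}$.

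Two lemmas prepare for the theorem. The first describes the smoothing step. Let $\pi$ be the quadratic Taylor polynomial of $\bb$ at $t_0$. For $t=t_0+hu$ with $|u|\le1$, define
\[
\xi_l(u)=\hat\bX_l(t)-E\hat\bX_l(t),\qquad r_l(u)=\hat X'_{1l}(t)-\pi(t)^T\hat\bX_l(t).
\]
Let $\iota=(1,0,\ldots,0)^T\in\mathbb R^p$ and $\rho=h^2+(Nh^2)^{-1/2}$. By (v), $\rho\to0$.

\begin{lem}\label{lem:first}
The following hold uniformly in $|u|,|v|\le1$ and in $j$.
\begin{enumerate}
\item[(a)] $E\hat\bX_l(t_0+hu)\to\bx_l$ and $Er_l(u)=h^2\{\kappa X'''_{1l}(t_0)+o(1)\}$.
\item[(b)] $r_l(u)$ is an affine function of the errors $\epsilon_{dlj}$ with $1\le d\le p$ and $|u_j|\le2$. The coefficient of $\epsilon_{dlj}$ is $(Nh)^{-1}\{\one\{d=1\}K_1(u_j-u)+o(1)\}$.
\item[(c)] $\|\xi_l(u)\|_4=O(N^{-1/2})$ and $\|r_l(u)\|_4=O(\rho)$.
\item[(d)] $Nh\,E\{\xi_l(u)r_{l'}(v)\}\to\sigma^2\one\{l=l'\}\gamma(u-v)\,\iota$.
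\end{enumerate}
\end{lem}
\textit{Proof.} By (\ref{eqn:design}), $S_n(u)=N^{-1}\sum_j(\phi\phi^TK)(u_j-u)$ tends uniformly to the positive definite matrix $S$. The normal equations give
\[
\hat X_{dl}(t)=\frac1N\sum_j\omega_0(u,u_j)Y_{dlj},\qquad
\hat X'_{dl}(t)=\frac1{Nh}\sum_j\omega_1(u,u_j)Y_{dlj},
\]
where
\[
\omega_a(u,s)=e_a^TS_n(u)^{-1}\phi(s-u)K(s-u)\to K_a(s-u)
\]
uniformly, and $\omega_a(u,s)=0$ for $|s|>2$. This proves (b).

The fit reproduces quadratics. At $t_j$, the remainder of the quadratic Taylor expansion of $X_{dl}$ about $t$ is $h^3(u_j-u)^3\{X'''_{dl}(t_0)+o(1)\}/6$. Since $\int s^3K_1(s)\,ds=6\kappa$, we obtain
\[
E\hat X_{dl}(t)=X_{dl}(t)+O(h^3),\qquad
E\hat X'_{dl}(t)=X'_{dl}(t)+h^2\{\kappa X'''_{dl}(t_0)+o(1)\}.
\]
Now (a) follows from (\ref{eqn:ode}) and $\pi(t)=\bb(t)+O(h^3)$.

For (c), apply $E(\sum a_j\epsilon_j)^4\le3E\epsilon^4(\sum a_j^2)^2$ to the $O(N)$ terms of each sum, and use (a). For (d), independence and (\ref{eqn:design}) give the limit $\sigma^2\one\{l=l'\}\,\iota\int K_0(s-u)K_1(s-v)\,ds$. The integral is $\gamma(u-v)$ because $K_0$ is even. $\Box$

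\medskip
The second lemma is deterministic, and it holds for perturbations of any size.

\begin{lem}\label{lem:pert}
Let $0<h\le c\le1$, and let $A$ be a matrix of full column rank with singular values in $[2c,1/c]$. Put $M=A^TA$, $A^+=M^{-1}A^T$ and
\[
D(\Delta)=M^{-1}\Delta^T-M^{-1}(\Delta^TA+A^T\Delta)A^+.
\]
For $Z=A+\Delta$, let $Z^\dagger=(Z^TZ)^{-1}Z^T$ if $\lambda(Z)\ge h$, and $Z^\dagger=0$ otherwise. Then, with $C$ depending only on $c$,
\begin{gather*}
\one\{\lambda(Z)<h\}\le C|\Delta|^2,\qquad |Z^\dagger-A^+|\le C|\Delta|/h,\\
|Z^\dagger-A^+-D(\Delta)|\le C|\Delta|^2/h.
\end{gather*}
\end{lem}
\textit{Proof.} If $|\Delta|>c$, all three bounds follow from $|Z^\dagger|\le1/h$, $|A^+|\le C$ and $|D(\Delta)|\le C|\Delta|$. If $|\Delta|\le c$, then $\lambda(Z)\ge c\ge h$. With $B=\Delta^TA+A^T\Delta+\Delta^T\Delta$ we have $Z^TZ=M+B$ and
\[
(M+B)^{-1}=M^{-1}-M^{-1}BM^{-1}+M^{-1}BM^{-1}B(M+B)^{-1}.
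\]
Multiplying on the right by $A^T+\Delta^T$ gives $|Z^\dagger-A^+-D(\Delta)|\le C|\Delta|^2$. Hence also $|Z^\dagger-A^+|\le C|\Delta|$. $\Box$

\medskip
We come to the main result. A variable without a finite second moment is understood to have variance $+\infty$.

\begin{thm}\label{thm:main}
Assume (i)--(vi), and let
\[
\mathbf b=\kappa\,G^{-1}\sum_{l=1}^m\bx_lX'''_{1l}(t_0),\qquad
V=\frac{\sigma^2\int\gamma^2}{f(t_0)}\,G^{-1}.
\]
Then $P(\lambda(Z)<h)\to0$, so that $\tilde\bb=\hat\bb$ with probability tending to one, and
\begin{align}
E(\tilde\bb-\bb(t_0)\mid\bt)&=(\mathbf b+o_P(1))h^2+o_P\Big(\frac1{nh^2}\Big),\label{eqn:bias}\\
\Var(\tilde\bb\mid\bt)&=(V+o_P(1))\frac1{nh^3}.\label{eqn:var}
\end{align}
For the untruncated estimator, $\sqrt{nh^3}\{\hat\bb-E(\tilde\bb\mid\bt)\}$ converges in law to $\mathcal N(0,V)$, and
\begin{equation}\label{eqn:lower}
nh^3\,\Var(\hat\beta_d\mid\bt)\ge V_{dd}+o_P(1),\qquad 1\le d\le p.
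\end{equation}
\end{thm}
\textit{Proof.} Let $A=EZ$ and $\Delta=Z-A$. The rows of $A$ are $w_i^{1/2}z_l(u_i)^T$, where $z_l(u)\to\bx_l\otimes\phi(u)$ uniformly, by Lemma \ref{lem:first}(a). Thus $M=A^TA\to G\otimes S$, and Lemma \ref{lem:pert} applies with a fixed $c$ for all large $n$.

Let $\theta\in\mathbb R^{3p}$ list, component by component, the coefficients of the polynomial $u\mapsto\pi(t_0+hu)$. Then $J\theta=\bb(t_0)$, and the residual $r=\hat Y-Z\theta$ has entries $w_i^{1/2}r_l(u_i)$. We have the exact identity
\[
\tilde\bb-\bb(t_0)=JZ^\dagger r-\bb(t_0)\one\{\lambda(Z)<h\}.
\]
Moreover $|r|^2=\sum_{l,i}w_ir_l(u_i)^2$ and $|\Delta|^2\le3\sum_{l,i}w_i|\xi_l(u_i)|^2$. As $\sum w_i=1$, Jensen's inequality and Lemma \ref{lem:first}(c) give $\|r\|_4=O(\rho)$ and $\|\Delta\|_4=O(N^{-1/2})$. In particular $P(\lambda(Z)<h)=O(1/N)$.

Put $L=JA^+r$ and $Q=JD(\Delta)r$. By Lemma \ref{lem:pert} and the Cauchy--Schwarz inequality,
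\begin{align}
\|\tilde\bb-\bb(t_0)-L\|_2&=O\Big(\frac\rho{h\sqrt N}+\frac1N\Big)=o\Big(\frac1{h\sqrt N}\Big),\label{eqn:r1}\\
\|\tilde\bb-\bb(t_0)-L-Q\|_1&=O\Big(\frac\rho{Nh}+\frac1N\Big)=o\Big(\frac1{Nh}\Big).\label{eqn:r2}
\end{align}
So the expansions require only $EL$, $\Var(L)$ and $EQ$.

\smallskip
\emph{The linear term.} We have
\[
L=\frac1N\sum_{l,i}K(u_i)JM^{-1}z_l(u_i)\,r_l(u_i),
\]
and $K(u)JM^{-1}z_l(u)\to K_0(u)G^{-1}\bx_l$ uniformly. Lemma \ref{lem:first}(a), (\ref{eqn:design}) and $\int K_0=1$ give $EL=(\mathbf b+o(1))h^2$. Lemma \ref{lem:first}(b) and (\ref{eqn:design}) give
\begin{equation}\label{eqn:lin}
L-EL=\frac1{Nh}\sum_{d,l}\sum_{|u_j|\le2}\big\{\one\{d=1\}\gamma(u_j)G^{-1}\bx_l+o(1)\big\}\epsilon_{dlj},
\end{equation}
with a uniform, nonrandom $o(1)$. Hence $Nh^2\Var(L)\to\sigma^2G^{-1}\int\gamma^2$. Together with (\ref{eqn:r1}) and $N\sim nhf(t_0)$, this proves (\ref{eqn:var}).

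\smallskip
\emph{The bilinear term.} Here
\[
Q=JM^{-1}\Delta^Tr-JM^{-1}(\Delta^TA+A^T\Delta)M^{-1}A^Tr.
\]
The vector $\Delta^Tr=\sum_{l,i}w_i\{\xi_l(u_i)\otimes\phi(u_i)\}r_l(u_i)$ has mean $o(1/(Nh))$, by Lemma \ref{lem:first}(d) and $\gamma(0)=0$. In the second part, substitute
\[
\Delta^TA=\sum_{l,i}w_i\{\xi_l(u_i)\otimes\phi(u_i)\}z_l(u_i)^T,\qquad
A^Tr=\sum_{l',j}w_jz_{l'}(u_j)r_{l'}(u_j).
\]
Lemma \ref{lem:first}(d) and (\ref{eqn:design}) then yield
\[
Nh\,EQ\to-\sigma^2\,\Gamma\sum_lG^{-1}(\iota\bx_l^T+\bx_l\iota^T)G^{-1}\bx_l,
\]
where
\[
\Gamma=\iint K_0(u)K(v)\,\phi(u)^TS^{-1}\phi(v)\,\gamma(u-v)\,du\,dv.
\]
Under $(u,v)\mapsto(-u,-v)$, the factor $\gamma(u-v)$ changes sign. The other factors are unchanged, because $K$ is even and $S$ commutes with $\mathrm{diag}(1,-1,1)$. So $\Gamma=0$ and $EQ=o(1/(Nh))$. With (\ref{eqn:r2}), this proves (\ref{eqn:bias}).

\smallskip
\emph{The untruncated estimator.} Multiplied by $h\sqrt N$, the sum (\ref{eqn:lin}) has $O(N)$ independent terms, each with fourth moment $O(N^{-2})$. Lyapunov's theorem, (\ref{eqn:r1}) and $P(\hat\bb\ne\tilde\bb)\to0$ give the normal limit. Finally, let $T_n$ be the $d$th component of $\sqrt{nh^3}(\hat\bb-E\tilde\bb)$, and let $T_n'$ be an independent copy. Since $T_n-T_n'$ converges in law to $\mathcal N(0,2V_{dd})$, Fatou's lemma gives
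\[
\liminf\Var(T_n)=\liminf\tfrac12E(T_n-T_n')^2\ge V_{dd}.
\]
This is (\ref{eqn:lower}). $\Box$

\begin{rmk}\rm
Equation (\ref{eqn:bias}) is (\ref{eqn:oldbias}) for $\tilde\bb$, with $C_1=b_d$ and $C_2=0$. On the other hand, (\ref{eqn:oldvar}) would imply $nh^3\Var(\hat\beta_d\mid\bt)=O_P(n^{-1}+h^3)\to0$. This contradicts (\ref{eqn:lower}) whenever $\sigma>0$. By the normal limit, no modification of $\hat\bb$ on events of vanishing probability can satisfy (\ref{eqn:oldvar}) either.
\end{rmk}

\begin{rmk}\rm
The discrepancy can be traced to Lemma 3(v) of \citet{lian09}. In our notation, the matrix $A_0$ of that lemma has $(j,k)$ entry
\[
\frac1{N^2h}\sum_iK(u_i)\,\omega_0(u_i,u_j)\,\omega_1(u_i,u_k).
\]
Take the state to be identically $1$. Since $N^{-1}\sum_j\omega_0(u_i,u_j)=1$, the $k$th entry of $A_0^T\one$ is $h^{-1}\{(K*K_1)(u_k)+o(1)\}$ if $|u_k|\le2$, and zero otherwise. Thus $\one^TA_0A_0^T\one\sim Nh^{-2}\int(K*K_1)^2$. This has order $n/h$, whereas that lemma gives $O_P(h^{-1}+nh^2)$.
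\end{rmk}

The proof of Theorem \ref{thm:main} is complete without what follows. Our last result shows that the truncation cannot be omitted in general, but can be omitted for Gaussian errors. Part (b) uses the standard net argument for least singular values; see, for example, \citet{rv08}.

\begin{prop}\label{prop:trunc}
(a) There is a model satisfying (i)--(vi), with bounded errors, in which $E(|\hat\beta_2|\one\{\lambda(Z)>0\}\mid\bt)=\infty$ with probability tending to one.

(b) If, in addition to (i)--(vi), the errors have a bounded density and moments of all orders, then (\ref{eqn:bias}) and (\ref{eqn:var}) hold for $\hat\bb$ itself.
\end{prop}
\textit{Proof.} (a) Take $p=m=2$, $\bb\equiv0$ and $X_{dl}\equiv\one\{d=l\}$. Apply Theorem \ref{thm:main} first with errors uniform on $\{-1,1\}$. The normal limit shows that, for large $n$, some data array $y$ produced by such errors has $\lambda(Z)>0$ and $\hat\beta_2=\alpha\ne0$. Multiplying every $y_{2li}$ by $\delta_k=2^{-k^2}$ preserves the rank of $Z$ and changes $\hat\beta_2$ to $\alpha/\delta_k$.

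Now give the errors the law of $\zeta+\zeta'\delta_\eta$, where $\zeta,\zeta',\eta$ are independent, $\zeta$ and $\zeta'$ are uniform on $\{-2,-1,0,1,2\}$, and $P(\eta=k)=2^{-k}$ for $k\ge1$. This law is bounded and symmetric. Under it, the $k$th rescaled array has probability at least $(2^{-k}/25)^{4n}$. The expectation is therefore at least $|\alpha|2^{k^2}(2^{-k}/25)^{4n}$ for every $k$, and so is infinite.

(b) Write $\lambda=\lambda(Z)$ and $k=6p+9$. We claim that, for large $n$,
\begin{equation}\label{eqn:small}
P(\lambda\le\tau)\le CN^{3k/2}\tau^9,\qquad 0<\tau\le1.
\end{equation}
Granting this, $\lambda>0$ almost surely and $\|1/\lambda\|_8$ is bounded by a power of $N$. Since the errors have all moments, the argument for the fourth moment gives $\|\Delta\|_q=O(N^{-1/2})$ for every even $q$. Hence $P(\lambda<h)\le P(|\Delta|>c)$ decays faster than any power of $N$. H\"older's inequality, applied to
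\[
|\hat\bb-\tilde\bb|\le(|\bb(t_0)|+|r|/\lambda)\,\one\{\lambda<h\},
\]
gives $\|\hat\bb-\tilde\bb\|_2=O(1/N)$. This is negligible in both (\ref{eqn:r1}) and (\ref{eqn:r2}).

To prove (\ref{eqn:small}), fix $k+2$ distinct points $v_i$ with $K(v_i)>0$. A unit vector $a\in\mathbb R^{3p}$ has a block $a_d\in\mathbb R^3$ with $|a_d|\ge p^{-1/2}$. Any three of the vectors $\phi(v_i)$ are linearly independent. So $|a_d^T\phi(v_i)|\ge c'$ at $k$ of the points, with $c'>0$ independent of $a$. The corresponding $k$ translates $K_0(\cdot-v_i)$ are linearly independent, as their supports have distinct right endpoints. Hence there are $s_1,\ldots,s_k\in(-2,2)$ with $\det[K_0(s_j-v_i)]\ne0$.

By (\ref{eqn:design}) we can choose design points converging to these $v_i$ and $s_j$. Condition on all errors except the $k$ errors $\epsilon_{d1j}$ at the design points near the $s_j$. Consider the $k$ entries of $Za$ belonging to experiment $1$ and to the design points near the $v_i$. They are affine functions of the $k$ free errors, with Jacobian determinant at least $c''N^{-3k/2}$ in absolute value. Only finitely many choices of points occur as $a$ varies. The density bound therefore gives $P(|Za|\le2\tau)\le CN^{3k/2}\tau^k$, uniformly in $a$.

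If $\lambda\le\tau$ and $|Z|\le1/\tau$, then $|Za|\le2\tau$ at some point $a$ of a fixed $\tau^2$-net of the unit sphere. Such a net can be chosen with $O(\tau^{-6p})$ points. A union bound, together with $P(|Z|>1/\tau)\le\tau^9E|Z|^9=O(\tau^9)$, proves (\ref{eqn:small}). $\Box$

\section{Conclusion}

To first order, the two-step estimator in model (\ref{eqn:ode}) is a linear estimator of a derivative, with kernel $K_0*K_1$. The noise in the covariates affects neither its leading bias nor its leading variance. The conditional mean squared error of $\tilde\beta_d$ is $(b_d^2+o_P(1))h^4+(V_{dd}+o_P(1))/(nh^3)$. A bandwidth of order $n^{-1/7}$ therefore gives $n^{-4/7}$, the usual rate for the derivative of a three times differentiable function. The cancellation behind $C_2=0$ relies on an interior point and a symmetric kernel. Boundary points, and bandwidths chosen from the data, are not treated here.

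\end{document}
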